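\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{On the Cost of Unknown Codebooks in the $K$-user Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver in an interference network may know the modulation of its interferers without knowing their codebooks. In the two-user Gaussian Interference Channel (G-IC) this is known to cost at most a constant number of bits. We consider the real-valued single-antenna G-IC with $K$ users and gains known to all nodes. We prove that, for every fixed $K$, withholding all interfering codebooks from all receivers shrinks the capacity region by only $o(\log\snr)$, uniformly over all channel matrices whose squared gains are at most $\snr$. Hence lack of codebook knowledge costs no generalized degrees of freedom, with no exceptional set of gains. The rates are achieved by uniform inputs on finite constellations, without time sharing. The proof gives no explicit rate of convergence. We also show that the bound is close to tight when $K$ is large. For every fixed $K\ge 11$ there are $\snr$-dependent gains for which a single receiver lacking a single codebook reduces the sum-capacity by at least order $(\log\snr)^{1-1/m}$, where $m\ge2$ and $m\sim K^2/9$.
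\end{abstract}

\section{Introduction}
Many coding schemes for interference networks let a receiver exploit the codebooks of users whose messages it does not want. When users join a network without coordination, a receiver may know the modulation of an interferer and nothing about its code. Such a receiver is called \emph{oblivious}. Dytso, Tuninetti and Devroye \cite{DTD14} asked how much capacity this costs. For the symmetric two-user Gaussian Interference Channel (G-IC) in strong interference, with one oblivious receiver, they bounded the loss in sum-capacity by $O(\log\log\snr)$. Their scheme uses a discrete input whose size grows with $\snr$.

The networks that motivate the question have many users and arbitrary gains. We show that for any fixed number of users, discrete inputs make up for missing codebooks to first order in $\log\snr$. We also show that the remaining loss can be almost of order $\log\snr$.

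\subsection{Past Work}
The model of an unknown codebook as a randomly indexed encoder is due to \cite{SSSK}, and time sharing was added in \cite{SES}. The result of \cite{DTD14} was improved in \cite{DTD15} to a gap of $3.34$ bits for the capacity region of the symmetric channel. When both receivers are oblivious, they must Treat Interference as Noise (TIN). Gaps of order $1$ or $\log\log\snr$ for TIN without time sharing, outside an outage set, were obtained in \cite{DTD16}. A constant gap for all two-user channels, with discrete inputs and time sharing, was obtained in \cite{QHY} by way of the deterministic model of \cite{BT}. All these results compare a scheme with a known approximation of the two-user capacity region \cite{ETW}.

No such approximation is available for general $K$-user channels, where even the Degrees of Freedom (DoF) are a discontinuous function of the gains \cite{EO}. TIN with Gaussian inputs achieves the generalized DoF (gDoF) when the interference is sufficiently weak \cite{GNAJ}. The closest result to our upper bound on the loss is that of Wu, Shamai and Verd\'u \cite{WSV}; see also \cite{SB}. They show that single-letter inputs attain the sum-DoF of $\sqrt{\snr}\,H$ for a fixed matrix $H$, under a condition that holds for almost every $H$. That result does not cover links that grow at different rates, as in \cite{DTD14}, and it is not uniform in $H$.

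Our proofs borrow several ideas. Spaces of polynomials in the gains come from interference alignment \cite{CJ,MGMK}, and signal levels from deterministic models \cite{ADT,BT}. The counting argument in Section~\ref{sec:tool} is a multi-scale form of a random projection argument \cite{Kau}. Finite-alphabet approximations of the $K$-user G-IC were given in \cite{AK}; there the approximating channel changes with $\snr$, whereas we need many uses of one fixed channel. Our lower bound on the loss uses the two-symbol alignment of \cite{Jaf}, entropy inequalities for sums \cite{Mad}, and the I-MMSE relation \cite{GSV}. It also uses Hochman's observation that repeated convolution makes a measure on the line nearly uniform at the scales where it is not nearly atomic \cite{Hoc}.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:model} defines the $K$-user G-IC with Oblivious Receivers (G-IC-OR). The channel is real-valued with single antennas, and all nodes know the gains and the input distributions.
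\begin{enumerate}
\item Section~\ref{sec:tool} contains the main tool. Along a subsequence of any sequence of channels with $\snr\to\infty$, one use of the G-IC behaves like $\Theta(\log\snr)$ uses of a fixed finite deterministic channel, up to $\epsilon\log\snr$ bits.

\item Section~\ref{sec:ptp} studies sums of independent signals in Gaussian noise and proves a constraint on signals with independent symbols. It is used only in Section~\ref{sec:finite}.

\item Section~\ref{sec:ach} turns block codes for the deterministic channel into scalar constellations for the G-IC-OR.

\item Section~\ref{sec:high} proves our main result, Theorem~\ref{thm:main}. For fixed $K$, TIN with uniform discrete inputs achieves the capacity region of the classical G-IC to within $o(\log\snr)$, uniformly over all gains with $h_{kj}^2\le\snr$. This is a single-letter characterization of that region to the same accuracy. In particular, the gDoF region does not depend on which interfering codebooks are known.

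\item Section~\ref{sec:finite} proves Theorem~\ref{thm:lower}. For fixed $K\ge11$ and suitable gains, one codebook missing at one receiver costs at least order $(\log\snr)^{1-1/m}$ in sum-capacity, where $m\sim K^2/9$. Thus there is no $\delta>0$ for which $o(\log\snr)$ can be replaced by $O((\log\snr)^{1-\delta})$ for all $K$.
\end{enumerate}
Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
Logarithms are binary, $[x]^+:=\max(x,0)$, and $[a:b]$ is the set of integers from $a$ to $b$. The letter $Z$ denotes standard Gaussian noise, scalar or vector, independent of all signals. A \emph{constellation} is a nonempty finite subset of $[-1,1]$.

\section{Channel Model}
\label{sec:model}
The $K$-user G-IC with real gain matrix $H=(h_{kj})$ has outputs
\begin{align}
Y_k=\sum_{j=1}^K h_{kj}X_j+Z_k,\qquad k\in[1:K].
\end{align}
A \emph{pattern} is a set $\cO$ of pairs $(k,j)$ with $k\ne j$. The pair $(k,j)$ means that receiver $k$ lacks the codebook of user $j$. The model of \cite{DTD14} is the case $K=2$, $\cO=\{(2,1)\}$.

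A code of length $n$ has a time-sharing sequence $Q^n$, known to all nodes, and codebook indices $F_1,\dots,F_K$ that are conditionally independent given $Q^n$. All of these have finite alphabets. The messages $W_j$ are uniform, mutually independent, and independent of $(Q^n,F_1,\dots,F_K)$. The codeword $X_j^n$ is a function of $(W_j,F_j,Q^n)$, with $\E\|X_j^n\|^2\le n$. Receiver $k$ decodes $W_k$ from $Y_k^n$, $Q^n$ and the indices $F_j$ with $(k,j)\notin\cO$. If some receiver lacks the codebook of user $j$, we require, as in \cite{SES,DTD14}, that
\begin{align}
\mathbb{P}[X_j^n=x^n\mid Q^n=q^n]=\prod_{i=1}^n P_{X_j|Q}(x_i|q_i).
\label{eq:product}
\end{align}
Let $\cC_\cO(H)$ be the closure of the set of achievable rates. The classical capacity region is $\cC(H):=\cC_\emptyset(H)$, and it contains $\cC_\cO(H)$. The worst-case loss in sum-capacity is
\begin{align}
\Gamma_{K,\cO}(\snr):=\sup_{H:\ \max_{k,j}h_{kj}^2\le\snr}
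\Big(\max_{R\in\cC(H)}\sum_kR_k-\max_{R\in\cC_\cO(H)}\sum_kR_k\Big).
\end{align}

For independent inputs supported on constellations, the usual random coding argument for TIN gives
\begin{align}
\big(I(X_k;Y_k)\big)_{k\in[1:K]}\in\cC_\cO(H)\quad\text{for every pattern }\cO.
\label{eq:tin}
\end{align}
Indeed, let $F_j$ be a codebook with i.i.d.\ entries. Then \eqref{eq:product} holds, and receiver $k$ sees a memoryless point-to-point channel, for which it needs only $F_k$.

\section{Main Tool}
\label{sec:tool}
Fix $K$. Consider matrices $H_\nu$ and numbers $S_\nu\to\infty$ such that all entries of $H_\nu$ have modulus at most $S_\nu$. Let $\mathbb{Q}[t]$ be the ring of rational polynomials in $K^2$ variables $t_{kj}$. We call the sequence $(H_\nu,S_\nu)$ \emph{regular} if
\begin{align}
v(f):=\lim_{\nu\to\infty}\frac{\log|f(H_\nu)|}{\log S_\nu}\in[-\infty,\infty)
\end{align}
exists for every $f\in\mathbb{Q}[t]$, where $\log0=-\infty$. The ring is countable and $|f(H_\nu)|=O(S_\nu^{\deg f})$. By a diagonal argument, \emph{every such sequence has a regular subsequence}.

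\begin{thm}
\label{thm:tool}
Let $(H_\nu,S_\nu)$ be regular and let $\epsilon\in(0,1)$. There are finite sets $\cA,\cB$ with $|\cA|\ge2$, and maps $g_1,\dots,g_K:\cA^K\to\cB$, all independent of $\nu$, such that the following holds for all large $\nu$. Write $H=H_\nu$, $S=S_\nu$ and $\ell=\lfloor\log S/\log|\cA|\rfloor$. Then there are maps $\phi:\cA^\ell\to[-1,1]$ and $\psi:\cB^\ell\to\mathbb{R}$, and a set $\Theta$ of at most $S^\epsilon$ real numbers, such that:
\begin{enumerate}
\item[(i)] for all $k$ and all $c_1,\dots,c_K\in\cA^\ell$, with $g_k$ acting letter by letter,
\[
\Big|\sum_jh_{kj}\phi(c_j)-\psi\big(g_k(c_1,\dots,c_K)\big)\Big|\le1;
\]
\item[(ii)] each interval of unit length contains $\psi(y)$ for at most $S^\epsilon$ words $y\in\cB^\ell$;
\item[(iii)] each $x\in[0,1]$ is within $2/S$ of $\theta+\phi(c)$ for some $\theta\in\Theta$ and $c\in\cA^\ell$.
\end{enumerate}
\end{thm}

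Properties (i) and (ii) let the G-IC carry a code for the deterministic channel $(g_k)$. Properties (i) and (iii) give the reverse comparison.

\begin{IEEEproof}
Put $\eta=\epsilon/10$.

\emph{Step 1: Two bases.} The function $v$ vanishes on nonzero constants and satisfies
\[
v(ff')=v(f)+v(f'),\qquad v(f+f')\le\max(v(f),v(f')),\qquad v(t_{kj})\le1.
\]
Hence $\mathfrak{p}:=\{f:v(f)=-\infty\}$ is a proper ideal, and $v$ is well defined on $\mathbb{Q}[t]/\mathfrak{p}$. Let $\mathcal{P}_d$ be the image in this quotient of the polynomials of total degree at most $d$. Since $1\le\dim\mathcal{P}_d\le(d+1)^{K^2}$, we can fix $d$ such that
\[
D':=\dim\mathcal{P}_{d+1}\le(1+\eta)D,\qquad D:=\dim\mathcal{P}_d.
\]
The sets $\{f\in\mathcal{P}_d:v(f)\le s\}$, $s\in\mathbb{R}$, form a finite chain of subspaces. Extending a basis along this chain gives a basis $e_1,\dots,e_D$ of $\mathcal{P}_d$ such that
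\begin{align}
v\Big(\sum_au_ae_a\Big)=\max\{v(e_a):u_a\ne0\}\qquad\text{for all }u\in\mathbb{Q}^D\setminus\{0\}.
\label{eq:adapted}
\end{align}
Choose a basis $e'_1,\dots,e'_{D'}$ of $\mathcal{P}_{d+1}$ with the same property. After dividing the $e'_b$ by a common integer, we have
\begin{align}
t_{kj}e_a=\sum_b\mu_{kj}^{ab}\,e'_b\pmod{\mathfrak{p}},\qquad \mu_{kj}^{ab}\in\mathbb{Z}.
\label{eq:mult}
\end{align}
By \eqref{eq:adapted} for the second basis,
\begin{align}
\mu_{kj}^{ab}\ne0\ \Longrightarrow\ v(e'_b)\le1+v(e_a).
\label{eq:raise}
\end{align}
Fix polynomial representatives of both bases, and put $\mu:=1+\max_{k,b}\sum_{j,a}|\mu_{kj}^{ab}|$.

\emph{Step 2: The deterministic channel.} Fix integers $M\ge1/\eta$ and $q\ge(5\mu)^{1/\eta}$. With $w$ ranging over $\frac1M\mathbb{Z}$, define the input and output \emph{positions}
\[
\cI:=\{(w,a):-1\le w+v(e_a)<0\},\qquad
\cJ:=\{(w,b):0\le w+v(e'_b)<1\}.
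\]
We call $w+v(e_a)$, or $w+v(e'_b)$, the \emph{level} of the position. Note that $|\cI|=MD$ and $|\cJ|=MD'$. Let $\cA=[0:q-1]^{\cI}$ and $\cB=[-\mu q:\mu q]^{\cJ}$, and for letters $c_j\in\cA$ let
\[
g_k(c_1,\dots,c_K)(w,b):=\sum_j\ \sum_{a:(w,a)\in\cI}\mu_{kj}^{ab}\,c_j(w,a).
\]
Nothing defined so far depends on $\nu$.

\emph{Step 3: The maps.} Draw $\xi_{i,w}$ independently and uniformly from $[0,1]$, for $i\in[1:\ell]$ and every $w$ that occurs in $\cI$ or $\cJ$. For words $c=(c^1,\dots,c^\ell)$ and $y=(y^1,\dots,y^\ell)$ with integer entries, define the additive maps
\begin{align*}
\phi(c)&:=\sum_{i=1}^\ell\sum_{(w,a)\in\cI}\xi_{i,w}\,S^w e_a(H)\,c^i(w,a),&
\psi(y)&:=\sum_{i=1}^\ell\sum_{(w,b)\in\cJ}\xi_{i,w}\,S^w e'_b(H)\,y^i(w,b).
\end{align*}
The finitely many input levels are negative and $\ell=O(\log S)$. Therefore $|\phi|\le1$ on $\cA^\ell$ for large $\nu$.

Expand $\sum_jh_{kj}\phi(c_j)$ by \eqref{eq:mult}. By \eqref{eq:raise}, no term of level at least $1$ appears. The terms with level in $[0,1)$ add up to $\psi(g_k(c_1,\dots,c_K))$. There remain $O(\log S)$ terms, each of which has negative level or contains one of finitely many elements of $\mathfrak{p}$. They are all $O(S^{-\eta'})$ for a fixed $\eta'>0$. This proves (i), for every realization of $\xi$.

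\emph{Step 4: Few collisions.} Let $u$ be a nonzero word of length $\ell$ over $[-2\mu q:2\mu q]^{\cJ}$. Let $\tau\in[0,1)$ be the largest level at which $u$ has a nonzero entry, and let $u^i(w,b_0)$ be such an entry. The coefficient of $\xi_{i,w}$ in $\psi(u)$ is $S^wf(H)$, where $f=\sum_{b:(w,b)\in\cJ}u^i(w,b)e'_b$. By \eqref{eq:adapted} for the second basis, $w+v(f)=\tau$.

The polynomial $f$ belongs to a finite set that does not depend on $\nu$. So for large $\nu$, and for all $u$ at once, this coefficient has modulus at least $S^{\tau-\eta}$. Conditioning on the other entries of $\xi$ gives
\[
\mathbb{P}\big[|\psi(u)|\le1\big]\le2S^{\eta-\tau}.
\]
At most $D'(\tau M+1)$ output positions have level at most $\tau$. Each entry of $u$ takes at most $5\mu q\le q^{1+\eta}$ values, and $q^{\ell MD}\le S$. Hence the number of words with largest level $\tau$ is at most
\[
q^{(1+\eta)\ell D'(\tau M+1)}\le S^{(1+\eta)^2(\tau+\eta)}\le S^{\tau+7\eta}.
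\]
Summing over the at most $|\cJ|$ values of $\tau$, the expected number of nonzero $u$ with $|\psi(u)|\le1$ is at most $2|\cJ|S^{8\eta}$.

The same argument applies to $S\phi$, whose levels also lie in $[0,1)$. The expected number of nonzero words $u$ over $[-q:q]^{\cI}$ with $|\phi(u)|\le1/S$ is at most $2|\cI|S^{8\eta}$. For large $\nu$ we can therefore fix $\xi$ so that both counts, with $u=0$ included, are at most $S^{9\eta}$. Taking differences of words proves (ii). It also shows that an interval of length $1/S$ contains $\phi(c)$ for at most $S^{9\eta}$ words $c\in\cA^\ell$.

\emph{Step 5: Covering.} By the last statement, the set $\Omega:=\phi(\cA^\ell)+[0,1/S]\subseteq[-1,2]$ has Lebesgue measure at least
\[
|\cA|^\ell S^{-1-9\eta}\ge S^{-9\eta}/|\cA|.
\]
Let $\Theta$ consist of $\lfloor S^{10\eta}\rfloor$ independent uniform points of $[-2,2]$. A given $x\in[0,1]$ lies outside $\Theta+\Omega$ with probability at most $\exp(-\lfloor S^{10\eta}\rfloor S^{-9\eta}/(4|\cA|))$. This is less than $1/(S+1)$ for large $\nu$. So for some $\Theta$, the set $\Theta+\Omega$ contains every multiple of $1/S$ in $[0,1]$. This proves (iii).
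\end{IEEEproof}

\section{Sums of inputs on the point-to-point Gaussian noise channel}
\label{sec:ptp}
In this section $U,V,W$ are random vectors in $\mathbb{R}^n$ with finite second moments. Define $\sP(V):=\E\|V\|^2/n$ and
\[
\sI(V):=\tfrac1nI(V;V+Z),\qquad
\sR(V|U):=\tfrac1nI(V;V+U+Z)=\sI(U+V)-\sI(U).
\]
Thus $\sR(V|U)\ge0$ is the TIN rate of $V$ against the interference $U$. It depends only on the two distributions: its arguments are always taken independent, even when the same symbol occurs in both. Summands inside an argument are independent as well. We have $\sI(V)=\sR(V|0)\le\frac12\log(1+\sP(V))$.

We first collect some standard inequalities (cf.\ \cite{Mad}).

\begin{lem}
\label{lem:calc}
For $0<\lambda\le1\le B$,
\begin{enumerate}
\item[(a)] $\sR(V|U+W)\le\sR(V|U)$ and $\sR(\lambda V|\lambda U)\le\sR(V|U)$;
\item[(b)] $\sR(V|U)\le\sR(V+W|U)\le\sR(V|U)+\sR(W|U)$;
\item[(c)] $\sR(W|U)\le\sR(W|V)+\sR(V|U)$;
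\item[(d)] $\sI(BU+V)\ge\sI(U)+\sI(V)-\frac12\log(2+\sP(V)/B^2)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Part (a) is data processing. Part (b) follows from (a) and the identity $\sR(V+W|U)=\sR(V|U)+\sR(W|U+V)$. The same identity gives (c), since $\sR(W|U)\le\sR(V+W|U)$ and $\sR(W|U+V)\le\sR(W|V)$.

For (d), put $E=(V+Z)/B$, so that $\sI(BU+V)=\sI(V)+\frac1nI(U;U+E)$. With fresh noise $Z'$,
\[
n\sI(U)\le I(U;U+E)+I(U;U+Z'\mid U+E)\le I(U;U+E)+h(Z'-E)-h(Z').
\]
The last difference is at most $\frac n2\log(1+\sP(E))$.
\end{IEEEproof}

Define the normalized Minimum Mean Square Error (MMSE) of coordinate $i$ at level $t$ by
\[
f_{V,i}(t):=4^{-t}\,\E\big(V_i-\E[V_i\mid V+2^tZ]\big)^2\in[0,1].
\]
We omit $i$ for scalars. Clearly $f_{2^{-a}V,i}(t)=f_{V,i}(t+a)$. The vector I-MMSE relation \cite{GSV} states that
\begin{align}
\sI(V)=\frac1n\sum_i\int_0^\infty f_{V,i}(t)\,dt.
\label{eq:immse}
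\end{align}
Revealing one summand can only lower the MMSE, so $f_{U+V,i}\ge\max(f_{U,i},f_{V,i})$. Therefore
\begin{align}
\sR(2^{-a}V|U)\ge\frac1n\sum_i\int_0^\infty[f_{V,i}(t+a)-f_{U,i}(t)]^+dt.
\label{eq:profile}
\end{align}

The next lemma is an MMSE version of the convolution step in \cite{Hoc}.

\begin{lem}
\label{lem:clt}
For all $\delta,\epsilon\in(0,1)$ there are $t_0\ge0$ and an integer $p\ge1$ with the following property. Let $U$ be a scalar with finite variance, and let $U^{(p)}$ be the sum of $p$ independent copies of $U$. If $f_U(t)\ge\delta$, then $f_{U^{(p)}}(t+t_0)\ge1-\epsilon$.
\end{lem}
\begin{IEEEproof}
By scaling, take $t=0$. Write $\sigma=2^{t_0}$. For the copies $U_1,\dots,U_p$, let $Y_l=U_l+Z_l$ and $\mathbf{Y}=(Y_1,\dots,Y_p)$, and put
\[
\zeta_l:=U_l-\E[U_l|Y_l]=\E[Z_l|Y_l]-Z_l,\qquad \Sigma:=\sum_l\zeta_l.
\]
The $\zeta_l$ are i.i.d., and given $\mathbf{Y}$ they are independent and centered. They satisfy $\delta\le\E\zeta_l^2\le1$ and $\E\zeta_l^4\le48$, and hence $\E|\zeta_l|^3\le7$.

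Let $\hat Z:=\E[Z\mid\Sigma+\sigma Z,\mathbf{Y}]$. Revealing $\mathbf{Y}$ and applying H\"older's inequality with $\E\hat Z^4\le3$, we get
\begin{align}
1-f_{U^{(p)}}(t_0)\le\E\hat Z^2\le3^{1/3}\big(\E|\hat Z|\big)^{2/3}.
\label{eq:holder}
\end{align}
Write $\operatorname{sign}\hat Z=\chi(\Sigma+\sigma Z,\mathbf{Y})$ and define the random function $\Phi(x):=\E[\chi(x+\sigma Z,\mathbf{Y})\mid\mathbf{Y}]$. Differentiating the Gaussian density gives
\[
|\Phi|\le1,\qquad|\Phi'|\le1/\sigma,\qquad|\Phi''|\le2/\sigma^2,\qquad\E|\hat Z|=\E[Z\operatorname{sign}\hat Z]=\sigma\,\E\Phi'(\Sigma).
\]
Conditioning on $\mathbf{Y}$ shows that $\E[\zeta_l\Phi(\Sigma-\zeta_l)]=0$. A Taylor expansion around $\Sigma$, summed over $l$, then gives
\[
\Big|\E[\Sigma\,\Phi(\Sigma)]-\E\Big[\Phi'(\Sigma)\sum_l\zeta_l^2\Big]\Big|\le\frac{7p}{\sigma^2}.
\]
Moreover $|\E[\Sigma\,\Phi(\Sigma)]|\le\sqrt p$ and $\E\big|\sum_l\zeta_l^2-p\,\E\zeta_1^2\big|\le7\sqrt p$. Combining these bounds,
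\[
\E|\hat Z|\le\frac1\delta\Big(\frac{\sigma+7}{\sqrt p}+\frac7\sigma\Big).
\]
Choose $\sigma$ large, then $p$ large, and use \eqref{eq:holder}.
\end{IEEEproof}

Now suppose that an interference $U$ with independent symbols leaves little rate to the attenuated copies of a signal $V$. We show that a sum of boundedly many copies of $U$ then leaves little rate to a Gaussian signal with independent symbols, which carries as much information as $V$ does in the relevant range of levels.

\begin{thm}
\label{thm:rigid}
For every $\epsilon\in(0,1)$ there are an integer $p\ge1$ and a constant $C$ such that the following holds for all positive integers $n,N$. Let $U,V\in\mathbb{R}^n$ have finite second moments, and let $U$ have independent coordinates. Then there are $\tau_1,\dots,\tau_n\in[0,N]$ such that the centered Gaussian vector $G$ with independent coordinates of variances $4^{\tau_i}-1$ satisfies
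\begin{align}
\sI(G)&=\sI(V)-\sI(2^{-N}V),
\label{eq:rigid1}\\
\sR(G|U^{(p)})&\le\epsilon N+C+\frac CN\sum_{a=1}^N\sR(2^{-a}V|U).
\label{eq:rigid2}
\end{align}
\end{thm}
\begin{IEEEproof}
Take $\tau_i:=\int_0^Nf_{V,i}(t)\,dt$. Since $\sI(G)=\frac1n\sum_i\tau_i$, equation \eqref{eq:rigid1} follows from \eqref{eq:immse}.

The unnormalized MMSE is nondecreasing in $t$, so $f_{V,i}(t')\le4f_{V,i}(t)$ for $t'\in[t-1,t]$. For $0\le t\le\tau_i-\epsilon N/2$ this gives
\[
\frac1N\sum_{a=1}^Nf_{V,i}(t+a)\ge\frac1{4N}\int_t^{N}f_{V,i}\ge\frac{\tau_i-t}{4N}\ge\frac\epsilon8.
\]
Let $b_i$ be the Lebesgue measure of the set of such $t$ for which $f_{U,i}(t)<\epsilon/16$. Averaging \eqref{eq:profile} over $a$ and using the convexity of $[\cdot]^+$, we obtain
\begin{align}
\frac1n\sum_ib_i\le\frac{16}{\epsilon N}\sum_{a=1}^N\sR(2^{-a}V|U).
\label{eq:bad}
\end{align}

Take $t_0$ and $p$ from Lemma~\ref{lem:clt} with parameters $\epsilon/16$ and $\epsilon/2$. The coordinates of $U$ are independent, so the lemma applies to each of them. It shows that $f_{U^{(p)},i}\ge1-\epsilon/2$ on $[0,\tau_i]$, outside a set of measure at most $t_0+\epsilon N/2+b_i$. By independence of the coordinates and the scalar case of \eqref{eq:immse},
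\begin{align*}
\sR(G|U^{(p)})&=\frac1n\sum_i\Big(h(U_i^{(p)}+2^{\tau_i}Z)-h(U_i^{(p)}+Z)\Big)\\
&=\frac1n\sum_i\int_0^{\tau_i}\big(1-f_{U^{(p)},i}(t)\big)dt
\le\epsilon N+t_0+\frac1n\sum_ib_i.
\end{align*}
Together with \eqref{eq:bad}, this proves \eqref{eq:rigid2}.
\end{IEEEproof}

\section{An achievable region for the $K$-user G-IC-OR}
\label{sec:ach}
Consider the deterministic channel $(g_k)$ of Theorem~\ref{thm:tool}. For $p\ge1$ and independent random words $A_1,\dots,A_K\in\cA^p$, form the vector
\begin{align}
\Big(\tfrac1pI\big(A_k;g_k(A_1,\dots,A_K)\big)\Big)_{k\in[1:K]}.
\label{eq:multi}
\end{align}
Let $\cD\subseteq[0,\log|\cA|]^K$ be the closed convex hull of all these vectors. This is the multi-letter description of capacity from \cite{Ahl}. Concatenating independent blocks realizes every rational convex combination, so the vectors \eqref{eq:multi} are dense in $\cD$. We never need to evaluate $\cD$. What matters is that it is compact and does not depend on $\nu$.

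\begin{thm}
\label{thm:ach}
In the setting of Theorem~\ref{thm:tool}, the following holds for all large $\nu$. For every $\rho\in\cD$ there are constellations $\mathcal{X}_1,\dots,\mathcal{X}_K$ such that, with independent uniform inputs, each receiver $k$ can detect $X_k$ from the single output $Y_k$ with error probability at most $\epsilon$, and
\[
I(X_k;Y_k)\ge\ell\rho_k-7\epsilon\log S.
\]
\end{thm}
\begin{IEEEproof}
Fix finitely many vectors \eqref{eq:multi} that form an $\epsilon$-net of $\cD$ in the maximum norm. Given $\rho$, take a net point within $\epsilon$ of it, with block length $p$. Let $P_k$ be the distribution on $\cA^\ell$ of $\lfloor\ell/p\rfloor$ independent copies of its $k$th input, padded with a fixed letter.

Let $\imath_k(c;y)=\log\frac{P(y|c)}{P(y)}$ be the information density between input $k$ and deterministic output $k$ under $P_1\times\dots\times P_K$. Set it to $-\infty$ when $P(y)=0$. Put $\gamma_k:=\ell(\rho_k-2\epsilon)$. By the law of large numbers, $\imath_k\ge\gamma_k$ with probability tending to one. The convergence is uniform in $\rho$ because the net is finite.

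User $k$ draws $M_k:=\lceil2^{\gamma_k}S^{-3\epsilon}\rceil$ words independently from $P_k$. It sends a uniformly chosen word $c_k$ as the single real symbol $\phi(c_k)$. Receiver $k$ forms the list
\[
\mathcal{L}_k:=\{y\in\cB^\ell:|\psi(y)-Y_k|\le S^\epsilon\}.
\]
By (ii), $|\mathcal{L}_k|\le3S^{2\epsilon}$. By (i), the list contains $g_k(c_1,\dots,c_K)$ whenever $|Z_k|\le S^\epsilon-1$. The receiver looks for a unique index whose word $c$ satisfies $\imath_k(c;y)\ge\gamma_k$ for some $y\in\mathcal{L}_k$.

The transmitted index passes this test with probability tending to one. The word of any other index is independent of $\mathcal{L}_k$. By Markov's inequality, it passes with a given $y$ with probability at most $2^{-\gamma_k}$. Hence some wrong index passes with probability at most
\[
(M_k-1)\cdot3S^{2\epsilon}\cdot2^{-\gamma_k}\le3S^{-\epsilon}.
\]
For large $\nu$ we can thus fix the words so that the $K$ error probabilities add up to at most $\epsilon/2$. With the detectors fixed, these probabilities are continuous in the transmitted points. A small perturbation within $[-1,1]$ therefore makes the $M_k$ points of each user distinct, while keeping the errors at most $\epsilon$. These points form $\mathcal{X}_k$.

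Finally, $\ell\le\log S$ gives $\log M_k\ge\ell\rho_k-5\epsilon\log S$. Since $\ell\rho_k\le\log S$, Fano's inequality yields
\[
I(X_k;Y_k)\ge(1-\epsilon)\log M_k-1\ge\ell\rho_k-6\epsilon\log S-1,
\]
which proves the claim for large $\nu$.
\end{IEEEproof}

\section{High SNR performance}
\label{sec:high}
We now show that codes of any length, with all codebooks known, cannot do much better than these constellations.

\begin{lem}
\label{lem:outer}
In the setting of Theorem~\ref{thm:tool}, for all large $\nu$ and every $R\in\cC(H_\nu)$ there is $\rho\in\cD$ such that
\[
R_k\le\ell\rho_k+(K+1)\epsilon\log S,\qquad k\in[1:K].
\]
\end{lem}
\begin{IEEEproof}
Consider a code of length $n$, and put $T=(Q^n,F_1,\dots,F_K)$. Given $T$, the inputs are independent. By (iii), we can write each symbol as
\[
X_{ji}=\lfloor X_{ji}\rfloor+\theta_{ji}+\phi(A_{ji})+\delta_{ji},\qquad|\delta_{ji}|\le2/S,
\]
where $\theta_{ji}\in\Theta$ and $A_{ji}\in\cA^\ell$ are functions of $X_{ji}$. Let $\Xi$ be the collection of all pairs $(\lfloor X_{ji}\rfloor,\theta_{ji})$. The power constraint gives $\sum_i\E\lfloor X_{ji}\rfloor^2\le4n$, so the entropy of $\Xi$ is at most $nK(\epsilon\log S+O(1))$.

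Let $A_j=(A_{j1},\dots,A_{jn})$, $G_{ki}=g_k(A_{1i},\dots,A_{Ki})$ and $G_k=(G_{k1},\dots,G_{kn})$. By (i),
\[
Y_{ki}=\sum_jh_{kj}\big(\lfloor X_{ji}\rfloor+\theta_{ji}\big)+\psi(G_{ki})+E_{ki}+Z_{ki},
\]
where $E_{ki}$ is a function of the inputs with $|E_{ki}|\le2K+1$. The first two terms are determined by $(\Xi,G_k)$. Hence
\begin{align*}
I(X_k^n;Y_k^n|T)&\le I(X_k^n;G_k|T)+I(X_k^n;\Xi|G_k,T)+I(X_k^n;Y_k^n|\Xi,G_k,T)\\
&\le I(A_k;G_k|T)+nK\big(\epsilon\log S+O(1)\big)+\tfrac n2\log\big(1+(2K+1)^2\big).
\end{align*}
Here we used that $X_k^n$ and $G_k$ are conditionally independent given $(A_k,T)$. The vector with entries $I(A_k;G_k|T)/(n\ell)$ is an average of vectors \eqref{eq:multi}, so it lies in $\cD$. Along a sequence of reliable codes, Fano's inequality gives $nR_k\le I(X_k^n;Y_k^n|T)+o(n)$. The lemma follows from the compactness of $\cD$, once $\epsilon\log S$ exceeds a constant that depends only on $K$.
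\end{IEEEproof}

\begin{thm}
\label{thm:main}
For every $K$ and $\epsilon\in(0,1)$ there is $\snr_0$ such that the following holds for $\snr\ge\snr_0$. Let $H$ be any real $K\times K$ matrix with $\max_{k,j}h_{kj}^2\le\snr$, and let $R\in\cC(H)$. Then there are independent inputs, each uniform on a constellation, with
\[
I(X_k;Y_k)\ge R_k-\epsilon\log\snr,\qquad k\in[1:K],
\]
and each $X_k$ can be detected from the single output $Y_k$ with error probability at most $\epsilon$. Consequently, for every pattern $\cO$,
\[
\big([R_k-\epsilon\log\snr]^+\big)_{k\in[1:K]}\in\cC_\cO(H).
\]
In particular, $\Gamma_{K,\cO}(\snr)=o(\log\snr)$ for fixed $K$.
\end{thm}
\begin{IEEEproof}
If the first claim fails, there are counterexamples $(\snr_\nu,H_\nu,R_\nu)$ with $\snr_\nu\to\infty$. Put $S_\nu=\sqrt{\snr_\nu}$ and pass to a regular subsequence. Apply Theorem~\ref{thm:tool} with $\epsilon/(K+8)$ in place of $\epsilon$. For large $\nu$, Lemma~\ref{lem:outer} assigns a point $\rho_\nu\in\cD$ to $R_\nu$. Theorem~\ref{thm:ach} applied to $\rho_\nu$ then gives inputs with the required properties, a contradiction. The remaining claims follow from \eqref{eq:tin}.
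\end{IEEEproof}

The gDoF parameterization of \cite{ETW,DTD14} is a special case.

\begin{cor}
Fix $K$, and let $h_{kj}=\bar h_{kj}\,\snr^{\alpha_{kj}/2}$ for arbitrary fixed real numbers $\bar h_{kj}$ and $\alpha_{kj}$. As $\snr\to\infty$, the regions $\cC_\cO(H)/(\frac12\log\snr)$ converge in Hausdorff distance to a limit that is the same for all patterns $\cO$.
\end{cor}
\begin{IEEEproof}
Take $S=\snr^{\bar\alpha/2}$, where $\bar\alpha$ is positive and exceeds all $\alpha_{kj}$. Each $f(H)$ is a finite linear combination of real powers of $\snr$. So every sequence $\snr_\nu\to\infty$ is regular after dropping finitely many terms. By \eqref{eq:tin}, Theorem~\ref{thm:ach} and Lemma~\ref{lem:outer}, for each $\epsilon$ all the regions $\cC_\cO(H_\nu)/\log S_\nu$ are eventually within $O(K\epsilon)$, in the maximum norm, of the fixed set
\[
\{x\ge0:\ x\le\rho/\log|\cA|\text{ for some }\rho\in\cD\}.
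\]
They therefore form Cauchy sequences with a common limit. Since this holds for every sequence $\snr_\nu\to\infty$, the claim follows.
\end{IEEEproof}

\section{Finite SNR performance}
\label{sec:finite}
The two-user results might suggest that the gap in Theorem~\ref{thm:main} is a constant, or $O(\log\log\snr)$. This is false even if only one receiver lacks only one codebook.

\begin{thm}
\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge11$, $r=\lfloor(K-2)/3\rfloor$ and $m=(r-1)(r-2)$. For every nonempty pattern $\cO$ and every $\snr\ge64$,
\begin{align}
\Gamma_{K,\cO}(\snr)\ge\frac{c_0}m(\log\snr)^{1-1/m}-C_0K\log K.
\label{eq:low1}
\end{align}
If $m\ge\log\snr$, then also
\begin{align}
\Gamma_{K,\cO}(\snr)\ge c_0\log\snr-C_0.
\label{eq:low2}
\end{align}
\end{thm}

By \eqref{eq:low2}, Theorem~\ref{thm:main} cannot hold uniformly in $K$. When a single codebook is unknown, silencing its user costs at most $\frac12\log(1+\snr)$, so in that case \eqref{eq:low2} has the right order.

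The channel in the proof has three groups of users, which can share two channel uses by signaling along three different lines in the plane. The user with the unknown codebook must align with all three groups. Because its symbols are independent, Theorem~\ref{thm:rigid} forces each group to behave like a Gaussian signal with independent symbols. Three such signals cannot share the channel as efficiently.

\begin{IEEEproof}
All constants implied by $O(\cdot)$ in this proof are absolute.

\emph{Step 1: The channel.} Let $N=\lfloor\frac16\log\snr\rfloor$ and $B=2^N$. Let $\mathcal{S}$ be a set of at most $m$ positive integers such that every $a\in[1:N]$ is a sum of at most $s$ members of $\mathcal{S}$, with repetitions allowed. We choose $\mathcal{S}$ in Step~6. Take an $r\times r$ array of nonnegative integers $a_{ij}$ with $a_{ii}=a_{i1}=a_{1i}=0$ for all $i$, and with every member of $\mathcal{S}$ among its $m$ other entries.

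Pick $(\oo,\uu)\in\cO$, so that receiver $\oo$ lacks the codebook of user $\uu$. Label $3r$ further users by $(c,i)$, where $c\in\{0,1,2\}$ and $i\in[1:r]$. Group indices are read modulo $3$. Any remaining users have zero gains. Put
\[
V_{c,i}=BX_{c,i},\qquad V_c=V_{c,1},\qquad X=B^3X_\uu,
\]
\[
V_*=V_0+BV_1+B^2V_2,\qquad V_{**}=V_1+BV_2+B^2V_0.
\]
The channel is
\begin{subequations}
\begin{align}
Y_{c,i}&=V_{c,i}+\sum_{j=1}^r2^{-a_{ij}}V_{c+1,j}+Z_{c,i},\\
Y_\uu&=X+V_{**}+Z_\uu,\\
Y_\oo&=B^3X_\oo+X+V_*+Z_\oo.
\end{align}
\end{subequations}
All squared gains are at most $B^6\le\snr$. Write $C_*:=(3r/2+3)N$.

\emph{Step 2: The classical sum-capacity is at least $C_*-O(r)$.} Use the channel twice, and let $\mathbf{v}_0=(1,0)$, $\mathbf{v}_1=(0,1)$, $\mathbf{v}_2=(1,1)$. With independent digits $D$ uniform on $[0:\lfloor B/3\rfloor]$, send
\[
V_{c,i}=D_{c,i}\mathbf{v}_c,\qquad B^3X_\uu=\sum_{c=0}^2B^cD_{\uu,c}\mathbf{v}_c,\qquad B^3X_\oo=\sum_{c=0}^2B^cD_{\oo,c}\mathbf{v}_{c+1}.
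\]
All input symbols lie in $[0,1]$. Receiver $(c,i)$ computes $\det(Y_{c,i},\mathbf{v}_{c+1})$, which is $\pm D_{c,i}$ plus Gaussian noise of variance at most $2$. The noiseless outputs of receivers $\uu$ and $\oo$ are
\[
\sum_cB^c\big[D_{\uu,c}\mathbf{v}_c+D_{c+1,1}\mathbf{v}_{c+1}\big]
\quad\text{and}\quad
\sum_cB^c\big[(D_{\uu,c}+D_{c,1})\mathbf{v}_c+D_{\oo,c}\mathbf{v}_{c+1}\big].
\]
The brackets have entries in $[0:B-1]$, so they are base-$B$ digits. Since $\mathbf{v}_c$ and $\mathbf{v}_{c+1}$ are linearly independent, each noiseless output determines the three desired digits.

An integer observed in Gaussian noise of bounded variance has conditional entropy $O(1)$, as one sees by rounding. There are $3r+6$ desired digits, each of entropy $N-O(1)$. Random coding over pairs of channel uses therefore achieves the sum-rate $C_*-O(r)$ in $\cC(H)$.

\emph{Step 3: A large sum-rate determines the individual rates.} Consider any code of length $n$ for the pattern $\cO$. From now on all signals are vectors in $\mathbb{R}^n$. Let $T$ consist of $Q^n$ and all codebook indices except $F_\uu$. Given $T$, the inputs are independent, and $X$ has independent coordinates by \eqref{eq:product}.

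Put $\rho_k:=\frac1nI(X_k^n;Y_k^n|T)$. Along a sequence of reliable codes, Fano's inequality gives $R_k\le\rho_k+o(1)$ for every $k$. For $k=\oo$ this holds because the decoder does not know $F_\uu$. For $k=\uu$ it holds because $I(W_\uu;Y_\uu^n|T,F_\uu)\le I(W_\uu,F_\uu;Y_\uu^n|T)=n\rho_\uu$. The other receivers do not hear user $\uu$, so for them $F_\uu$ is independent of $(W_k,Y_k^n)$ given $T$.

Suppose that
\begin{align}
\sum_k\rho_k\ge C_*-\Delta,\qquad\text{where }\Delta\ge r\log r.
\label{eq:suppose}
\end{align}
We will show that $N=O(s\Delta)$. We evaluate $\sI$, $\sR$ and $\sP$ under the conditional distributions given $T$, and write $\E$ for the average over $T$. The power constraints and Jensen's inequality give
\begin{subequations}
\label{eq:rates}
\begin{align}
\rho_{c,i}&\le\E\sI(V_{c,i}),&
\rho_{c,i}&\le N+O(\log r)-\E\sI\Big(\sum_j2^{-a_{ij}}V_{c+1,j}\Big),\label{eq:rates1}\\
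\rho_\uu&\le\E\sI(X),&
\rho_\uu&\le3N+O(1)-\E\sI(V_{**}),\\
&&\rho_\oo&\le3N+O(1)-\E\sI(X+V_*).
\end{align}
\end{subequations}
Dropping summands can only lower $\sI$. Hence
\[
\rho_{c,i}+\rho_{c+1,i}\le N+O(\log r),\qquad\sum_c\rho_{c,i}\le\tfrac32N+O(\log r),\qquad\rho_\uu+\rho_\oo\le3N+O(1).
\]
By \eqref{eq:suppose}, each bound of the last two kinds is tight to within $O(\Delta)$. Subtracting the first kind from the second gives
\begin{align}
\rho_{c,i}\ge N/2-O(\Delta)\qquad\text{for all }c,i.
\label{eq:half}
\end{align}

Put $\Lambda:=1+\log(1+\sum_c\sP(X_{c,1}))$, so that $\E\Lambda\le3$. Two applications of Lemma~\ref{lem:calc}(d) give
\begin{align}
\min\big(\sI(V_*),\sI(V_{**})\big)\ge\sum_c\sI(V_c)-O(\Lambda).
\label{eq:layers}
\end{align}
The right side has mean at least $\frac32N-O(\Delta)$. By \eqref{eq:rates}, both $\rho_\uu$ and $\rho_\oo$ are then at most $\frac32N+O(\Delta)$. Their sum is at least $3N-O(\Delta)$, so both are at least $\frac32N-O(\Delta)$. Using \eqref{eq:rates} again,
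\begin{align}
\E\sI(X+V_*)\le\tfrac32N+O(\Delta),\qquad
\min\Big(\E\sI(X),\ \E\sI(V_*),\ \sum_c\E\sI(V_c)\Big)\ge\tfrac32N-O(\Delta).
\label{eq:tight}
\end{align}

\emph{Step 4: These rates force alignment.} Define the nonnegative functions of $T$
\[
\alpha:=\sR(X|V_*)+\sR(V_*|X),\qquad
\beta:=\sum_c\frac1N\sum_{a=1}^N\sR(2^{-a}V_c|V_c),\qquad
\kappa:=\Big|\sI(V_*)-\sum_c\sI(V_c)\Big|.
\]
By \eqref{eq:layers}, \eqref{eq:tight} and $\sI(V_*)\le\sI(X+V_*)$, both $\E\alpha$ and $\E\kappa$ are $O(\Delta)$.

To bound $\beta$, note that \eqref{eq:rates1} and \eqref{eq:half} give $\E\sR(2^{-a_{ij}}V_{c,j}|V_{c,i})=O(\Delta)$ whenever $i\ne j$. Let $a=a_{ij}\in\mathcal{S}$, where $i,j\ge2$ are distinct. By Lemma~\ref{lem:calc}(a),(c),
\[
\sR(2^{-a}V_c|V_c)\le\sR(V_{c,1}|V_{c,j})+\sR(2^{-a}V_{c,j}|V_{c,i})+\sR(V_{c,i}|V_{c,1}).
\]
Since $a_{j1}=a_{1i}=0$, the right side has mean $O(\Delta)$. The same lemma gives
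\[
\sR(2^{-a-a'}V_c|V_c)\le\sR(2^{-a}V_c|V_c)+\sR(2^{-a'}V_c|V_c).
\]
By the defining property of $\mathcal{S}$, it follows that $\E\beta=O(s\Delta)$. Thus
\begin{align}
\E\omega=O(s\Delta),\qquad\text{where }\omega:=\alpha+\beta+\kappa+\Lambda\ge1.
\label{eq:omega}
\end{align}

\emph{Step 5: Each $V_c$ behaves like a Gaussian signal with independent symbols.} Fix a value of $T$ and a group $c$. Put $U=B^{-c}X$ and $W=B^{-c}V_*$. The vector $V_c$ is a summand of $W$, so Lemma~\ref{lem:calc}(a),(c) give
\[
\sR(2^{-a}V_c|U)\le\sR(2^{-a}V_c|W)+\sR(W|U)\le\sR(2^{-a}V_c|V_c)+\alpha.
\]
Apply Theorem~\ref{thm:rigid} to $U$ and $V_c$ with $\epsilon=1/24$, so that $p$ and $C$ are absolute constants. It gives a Gaussian vector $G_c$ with parameters $\tau_{c,i}\in[0,N]$. By Lemma~\ref{lem:calc}(a)--(c),
\begin{align}
\sR(G_c|W)\le\sR(G_c|U^{(p)})+p\,\sR(U|W)\le N/24+O(\omega).
\label{eq:GW}
\end{align}

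We next replace $W$ by $V_c$. Define $L_3=0$ and $L_b=V_b+BL_{b+1}$ for $b=2,1,0$, so that $L_0=V_*$. (The indices of $L$ are not reduced modulo $3$.) By Lemma~\ref{lem:calc}(d), each of the three numbers $\sI(L_b)-\sI(V_b)-\sI(L_{b+1})$ is at least $-O(\Lambda)$. Their sum is at most $\kappa$. Therefore
\[
\sI(L_c)\le\sI(V_c)+\sI(L_{c+1})+O(\omega).
\]
Since $\sP(G_c)\le B^2$, Lemma~\ref{lem:calc}(d) also gives
\[
\sI(L_c+G_c)\ge\sI(V_c+G_c)+\sI(L_{c+1})-O(\Lambda).
\]
Subtracting, we get $\sR(G_c|V_c)\le\sR(G_c|L_c)+O(\omega)$.

Now $W=L_c+E$, where $E=\sum_{b<c}B^{b-c+1}X_{b,1}$ satisfies $\sI(E)=O(\Lambda)$. From $\sI(L_c+G_c)\le\sI(W+G_c)$ and $\sI(W)\le\sI(L_c)+\sI(E)$ we get $\sR(G_c|L_c)\le\sR(G_c|W)+O(\Lambda)$. Moreover, \eqref{eq:rigid1} gives
\[
\sR(V_c|G_c)-\sR(G_c|V_c)=\sI(V_c)-\sI(G_c)=\sI(X_{c,1})=O(\Lambda).
\]
Together with \eqref{eq:GW}, these bounds show that
\begin{align}
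\max\big(\sR(G_c|V_c),\sR(V_c|G_c)\big)\le N/24+O(\omega).
\label{eq:close}
\end{align}

\emph{Step 6: The loss.} For three numbers in $[0,N]$, the positive parts of their cyclic differences add up to the largest minus the smallest. A direct computation with the Gaussian vectors therefore gives
\[
\sum_c\sR(G_c|G_{c+1})\le\frac1n\sum_i\sum_c\Big([\tau_{c,i}-\tau_{c+1,i}]^++\tfrac12\Big)\le N+\tfrac32.
\]
By Lemma~\ref{lem:calc}(c) and \eqref{eq:close}, for every value of $T$,
\[
\sum_c\sR(V_c|V_{c+1})\le\sum_c\Big(\sR(V_c|G_c)+\sR(G_c|G_{c+1})+\sR(G_{c+1}|V_{c+1})\Big)\le\tfrac54N+O(\omega).
\]
On the other hand, $\rho_{c,1}\le\E\sR(V_c|V_{c+1})$ by Lemma~\ref{lem:calc}(a). Averaging over $T$ and using \eqref{eq:half} and \eqref{eq:omega}, we obtain
\[
\tfrac32N-O(\Delta)\le\tfrac54N+O(s\Delta).
\]
Thus \eqref{eq:suppose} implies $N=O(s\Delta)$. By Steps~2 and~3, some code for the pattern $\cO$ satisfies \eqref{eq:suppose} with $\Delta=\Gamma_{K,\cO}(\snr)+O(r\log r)$. Hence, for an absolute constant $c_1>0$,
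\begin{align}
\Gamma_{K,\cO}(\snr)\ge c_1N/s-O(r\log r).
\label{eq:general}
\end{align}

For \eqref{eq:low1}, take $\mathcal{S}=\{1,q,\dots,q^{m-1}\}$ with $q=\lceil(N+1)^{1/m}\rceil$. Expansion in base $q$ allows $s=m(q-1)\le2mN^{1/m}$. Since $N\ge\frac1{12}\log\snr$, the bound follows.

For \eqref{eq:low2}, run the construction with the least $r\ge3$ such that $(r-1)(r-2)\ge N$; by assumption there are enough users. Take $\mathcal{S}=[1:N]$ and $s=1$. Then $r=O(\sqrt N)$, and \eqref{eq:general} gives the claim.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
For every fixed number of users, lack of codebook knowledge in the real scalar G-IC costs $o(\log\snr)$, uniformly in the gains. The reason is that a single high-SNR symbol has room for a long code, which can be built into the constellation. With enough users, a single missing codebook can nevertheless cost any given power of $\log\snr$ below the first.

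The exact order of the loss for fixed $K$ is not determined here. Theorem~\ref{thm:main} rests on compactness and gives no bound on $\snr_0$, and Theorem~\ref{thm:lower} does not cover $3\le K\le10$. The constellations of Section~\ref{sec:ach} are random and depend on the exact gains. We do not know whether they can be chosen to allow efficient detection.

\end{document}
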